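# A short proof of the asymptotic theory of factor-guided functional PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Lin (2022) stated pointwise and uniform convergence rates for the loadings estimated by factor-guided functional principal component analysis (FaFPCA). We obtain these rates, in sharper form, by reading one eigenvalue equation coordinate by coordinate. The proof uses no rotation matrix and no result from factor-model theory. The same equation gives the asymptotic normality of the loadings, and a second use of the same perturbation lemma gives the rates for scores and eigenfunctions. We make explicit the conditions on sampling times and eigenvalue gaps that the original argument uses without listing them. We also show that the printed uniform bound for the scores is false in part of its range, and we correct it.

**Key words and phrases:** factor model; functional principal components; eigenvector perturbation; uniform convergence; splines.

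## 1 Introduction

Imaging and longitudinal studies often record many curves on each subject, at times that differ between subjects. For such data Wen and Lin (2022), henceforth WL, introduced FaFPCA. The method extracts a few factor processes by principal components across the variables, and then applies functional PCA to each process. The main theorem of WL gives pointwise and uniform rates for the loadings. Three further theorems build on it and treat the limit law of the loadings, the scores and the eigenfunctions.

The proof in WL follows Bai (2003), Bai and Ng (2013) and Bai and Liao (2013). It introduces a random rotation matrix at each stage and shows that this matrix is close to the identity. It then bounds three error terms for the loadings and eleven for the scores, several by appeal to arguments in those papers. We know of no other proof of these theorems.

Shorter arguments for related estimators fall into three groups. The first streamlines the factor-model calculations. Bai and Ng (2020) use several equivalent rotation matrices, under high-level conditions on products of the errors. Barigozzi (2026) starts from the Weyl and Davis–Kahan inequalities and adds higher-order conditions to reach sharp rates. The second group uses entrywise perturbation theorems. That of Fan, Wang and Zhong (2018) gives uniform rates for vector data, but it has a long proof of its own and does not give the pointwise rate or the limit law. The third group concerns covariance kernels, where the eigenvalue equation turns an $L^2$ bound for an eigenfunction into a uniform bound. This device appears in Li and Hsing (2010) and is isolated by Holzmann and Wilk (2026, equation (9) and Proposition 1). It is the closest precedent for our proof.

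In this paper we apply that device with the index of the variable in place of time. Conditionally on the scores, the true loadings are exact eigenvectors of the signal part of the sample covariance matrix, so no rotation arises. The error in the $j$th loading is then bounded by the size of the $j$th row of the perturbation plus its operator norm. The pointwise rate becomes a variance calculation, and the uniform rate becomes one maximal inequality. The two classical inequalities that we need are proved in a few lines each.

Section 2 recalls the model and the estimators, and Section 3 states the results. Section 4 examines the hypotheses and the bound that needs correction. Section 5 concludes. Complete proofs are in the Supplementary Materials, which follow the references.

## 2 Model and Estimation

### 2.1 FaFPCA Model

For subjects $i=1,\dots,n$ and $t\in[0,1]$, let
$$
X_i(t)=Bh_i(t)+u_i(t)\in\mathbb R^p,\qquad h_{ik}(t)=\sum_{m=1}^K\xi_{ikm}\phi_{km}(t),\quad k=1,\dots,q .
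$$
The number $q$ is fixed, and $n,p\to\infty$. The deterministic matrix $B$ has rows $b_j^\top$ and columns $\beta_k$. The scores of subject $i$ form $\zeta_i\in\mathbb R^{Kq}$, and $\zeta$ is the matrix with rows $\zeta_i^\top$. We write $h_i(t)=\Phi(t)^\top\zeta_i$. Apart from choices of sign, the identification conditions of WL are:

- **(I1)** $B^\top B=pI_q$.
- **(I2)** $\zeta^\top\zeta$ is diagonal, with decreasing entries.
- **(I3)** For each $k$, the functions $\phi_{k1},\dots,\phi_{kK}$ are orthonormal in $L^2[0,1]$.

Subject $i$ is observed at times $t_{i1},\dots,t_{in_i}$. We put $A_if=n_i^{-1}\sum_l f(t_{il})$ and write $|\cdot|$ for the Euclidean norm.

### 2.2 Estimation Procedure

The columns $\hat\beta_k$ of $\hat B$ are the $q$ leading eigenvectors, scaled to length $\sqrt p$, of
$$
S=\frac1n\sum_{i=1}^nA_i(X_iX_i^\top).
$$
The rows of $\hat B$ are denoted by $\hat b_j^\top$.

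Let $\mathcal S$ be a spline space of dimension $\tau=\tau_n$, with a basis $M$ normalized by $\tau\int MM^\top=I_\tau$. Let $g_{ik}=w_{ik}^\top M$ be the least squares fit to $\hat h_{ik}=p^{-1}\hat\beta_k^\top X_i$ at the times of subject $i$. If $\theta_{km}$ is the $m$th unit eigenvector of $\sum_iw_{ik}w_{ik}^\top$, then
$$
\hat\phi_{km}=\tau^{1/2}\theta_{km}^\top M,\qquad \hat\xi_{ikm}=\tau^{-1/2}w_{ik}^\top\theta_{km}.
$$
The factor $\tau^{1/2}$ is missing from equation (11) of WL, but their normalization requires it. The map $w\mapsto\tau^{1/2}w^\top M$ is an isometry onto $\mathcal S$. Hence $\hat\phi_{km}$ is the $m$th eigenfunction of the empirical second-moment operator of $g_{1k},\dots,g_{nk}$, and $\hat\xi_{ikm}=\int g_{ik}\hat\phi_{km}$.

Eigenvectors are defined only up to sign. As usual, we take $\hat\beta_k^\top\beta_k\ge0$ and $\int\hat\phi_{km}\phi_{km}\ge0$.

## 3 Theoretical Properties

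We keep the numbering of the conditions and theorems in the main text of WL. The constants $c,C>0$ do not depend on $n$, $p$, $t$ or any index.

- **(A1)** $n^{-1}\zeta^\top\zeta-\Sigma_\zeta\to0$ in probability in spectral norm, where $\Sigma_\zeta=\operatorname{diag}(\rho_{km})$ is positive definite and $c\le\lambda_k:=\sum_m\rho_{km}\le C$.
- **(A2)** $\max_j|b_j|\le C$. For some $a_1,a_2>0$ and all $y>0$,
$$
P(\max_{k,m}|\xi_{ikm}|>y)\le Ce^{-(y/C)^{a_1}},\qquad P(\max_j|u_{ij}(t)|>y)\le Ce^{-(y/C)^{a_2}}.
$$
- **(A3)** The $u_i$ are independent copies of a centered measurable process, independent of $\zeta$, and $\sum_{j'}|\mathbb Eu_{ij}(t)u_{ij'}(t)|\le C$. For some $\delta\ge4$ we have $\mathbb E\,\omega_i(t)^\delta\le C$, where
$$
\omega_i(t)=p^{-1/2}|B^\top u_i(t)|+p^{-1/2}\Big|\sum_j\{u_{ij}^2(t)-\mathbb Eu_{ij}^2(t)\}\Big|.
$$
- **(A4)** $p^{-1/2}B^\top u_i(t)$ is asymptotically normal. We never use this condition.
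- **(A5)** All knot spacings are of exact order $1/\tau$, and $\tau\asymp n^v$ with $0<v<1/2$.
- **(A6)** $|\phi_{km}^{(r_0)}(s)-\phi_{km}^{(r_0)}(t)|\le C|s-t|^\alpha$, where $r_0$ is a positive integer, $0<\alpha\le1$ and $r=r_0+\alpha\ge2$. The splines have a fixed degree of at least $r_0$.

The constant in front of the exponentials in (A2) weakens the printed condition. It is needed because, for errors of variance $\sigma^2>0$, (A3) forces $\max_j|u_{ij}(t)|>\sigma/2$ with probability tending to one.

The next three conditions are not in the list of WL.

- **(S1)** The times $t_{il}$ are independent and uniform on $[0,1]$, and independent of the scores and errors. The numbers $n_i\ge1$ are nonrandom.
- **(S2)** $\lambda_k-\lambda_{k+1}\ge c$ and $\rho_{km}-\rho_{k,m+1}\ge c$, where $\lambda_{q+1}=\rho_{k,K+1}=0$. Theorems 1 and 2 use only the first inequality.
- **(S3)** With probability tending to one, $\int f^2\le C\,A_if^2$ for all $i$ and all $f\in\mathcal S$.

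The proof in WL relies on each of them. It uses (S1) to obtain the mean and variance of the quadrature error. It uses (S2) to conclude that the rotation matrices are nearly diagonal, and (S3) to bound the inverse Gram matrices of the splines. For a fixed $\Sigma_\zeta$, (S2) holds as soon as the decrease in (I2) is strict in the limit. Section 4.1 shows that none of the three can simply be omitted.

Conditions (I1)–(I3), (A1)–(A3), (A5), (A6), (S1) and (S2) are assumed from now on.

**Remark 1.** WL allow $K=O(n^e)$, but (A6) and (I3) force $K$ to be bounded. Indeed, let $Q$ be the Taylor polynomial of degree $r_0$ of $\phi=\phi_{km}$ at zero. By (A6), $\phi-Q$ and its derivative are bounded by $C$, so $Q$ is bounded in $L^2$. All norms on polynomials of degree at most $r_0$ are equivalent, so $\phi$ and $\phi'$ are uniformly bounded. By the Arzelà–Ascoli theorem such functions form a totally bounded subset of $L^2$, in which orthonormal families have bounded size. Thus
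$$
K\le C,\qquad \sup_t|h_i(t)|\le C|\zeta_i|. \tag{1}
$$
The constant in (A6) cannot be allowed to depend on $m$ in Theorem 4, since $\phi_{km}$ could then be almost orthogonal to $\mathcal S$. Theorem 1 does not need bounded $K$. Its proof covers divergent $K$ whenever $\int\mathbb E|h_i(t)|^4dt\le C$ and $n^{-1}\sum_{i,m}\xi_{ikm}^2-\lambda_k\to0$ in probability.

**Theorem 1.** *For each $j$,*
$$
|\hat b_j-b_j|=O_p\big(n^{-1/2}+p^{-1}\big),\qquad \max_{j\le p}|\hat b_j-b_j|=O_p\big\{(\log p)^{1/2}n^{-1/2}+p^{-1}\big\}.
$$

WL state these bounds with $p^{-1/2}$ in place of $p^{-1}$. As in their statement, there is no restriction on the relative growth of $n$ and $p$, and one observation per subject is enough.

For the limit law, put $\Lambda=\operatorname{diag}(\lambda_k)$, $\gamma_j(s,t)=\mathbb Eu_{ij}(s)u_{ij}(t)$ and
$$
\Psi_j=\iint\Phi(s)^\top\Sigma_\zeta\Phi(t)\,\gamma_j(s,t)\,ds\,dt .
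$$
This is the covariance matrix of $\int h_iu_{ij}$ used by WL. As they do, we take $\Lambda$ and $\Psi_j$ not to depend on $n$.

**Theorem 2.** *If $n/p^2\to0$ and $\nu_n:=n^{-1}\sum_in_i^{-1}\to0$, then for each $j$,*
$$
\sqrt n\,(\hat b_j-b_j)\xrightarrow{d}N(0,\Lambda^{-1}\Psi_j\Lambda^{-1}).
$$

The condition on $\nu_n$ is not printed in WL. It holds whenever their full estimator exists, because the spline fits require $n_i\ge\tau\to\infty$.

In the remaining two theorems, let $\eta_n=n^{-1/2}+p^{-1/2}+\tau^{-r}$.

**Theorem 3.** *Under (S3), $|\hat\zeta_i-\zeta_i|=O_p(\eta_n)$ for each $i$, and*
$$
\max_{i\le n}|\hat\zeta_i-\zeta_i|=O_p\big\{(\log n)^{1/a_1}(n^{-1/2}+\tau^{-r})+n^{1/\delta}p^{-1/2}\big\}.
$$

The first bound implies the rate $K^{1/2}\{\tau^{1/2}(n^{-1/2}+p^{-1/2})+\tau^{-r}\}$ of WL. Their uniform rate is
$$
K^{1/2}\Big[\tau^{1/2}\big\{(\log n)^{1/a_1}n^{-1/2}+n^{1/(2\delta)}p^{-1/2}\big\}+(\log n)^{1/a_1}\tau^{-r}\Big]. \tag{2}
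$$
Theorem 3 implies (2) if $v\ge1/\delta$, and for every $v$ if (A3) holds with $2\delta$ moments. Otherwise (2) can fail, as Proposition 2 shows. Our exponent $1/\delta$ agrees with Theorem 3.2 of Bai and Liao (2013) for vector data.

**Theorem 4.** *Under (S3), for each $k$,*
$$
\sum_{m=1}^K\int(\hat\phi_{km}-\phi_{km})^2=O_p(\eta_n^2).
$$

This implies the rate $K\{\tau(n^{-1/2}+p^{-1/2})^2+\tau^{-2r}\}$ of WL. The factor $\tau$ is unnecessary because (S3) makes the design dense.

## 4 Examples

### 4.1 The conditions on times and gaps

Some condition on the times is necessary. If all of them fall in an interval where $\Phi$ vanishes, the data carry no information about $B$.

A gap is also necessary. Take $q=2$, $K=1$, $\phi_{11}=\phi_{21}$ and $\zeta^\top\zeta=nI_2$. For every orthogonal matrix $O$, the pairs $(B,\zeta)$ and $(BO,\zeta O)$ produce the same data.

The condition $\nu_n\to0$ cannot be dropped from Theorem 2. Take $q=K=1$, $\phi_{11}=1$, $n_i=1$ and errors of variance $\sigma^2$. The expansion in the proof of Theorem 2 remains valid, because $h_i$ is constant in $t$. It gives the limiting variance $\sigma^2/\lambda_1$, whereas the stated variance is $\mathbb E(\int u_{ij})^2/\lambda_1$.

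Finally, up to a constant in the number of observations, (S3) asks only that the estimator exist.

**Proposition 1.** *There are constants $c_0,C_0>0$ with the following properties. If $\min_in_i\ge C_0\tau\log n$, then (S3) holds. If $\max_in_i\le c_0\tau\log n$, then with probability tending to one some Gram matrix $A_i(MM^\top)$ is singular.*

### 4.2 The uniform rate for the scores

**Proposition 2.** *Suppose that $v<1/\delta$ and $rv>1/2-1/\delta$. There is a model with independent, identically distributed subjects and $p/n\to\infty$ that satisfies (I1)–(I3), (A1)–(A6) and (S1)–(S3), and in which $\max_i|\hat\zeta_i-\zeta_i|$ is not bounded in probability at the rate (2).*

The proposition applies, for instance, to $\delta=4$, $r=2$ and $v=1/(2r+1)=1/5$.

## 5 Discussion

Two variants of the hypotheses need only small changes in the proofs.

First, exact diagonality in (I2) generally excludes independent scores. Suppose instead that the $\zeta_i$ are independent, identically distributed and centered, with covariance $\Sigma_\zeta$. Theorems 1, 3 and 4 still hold. In the first stage, use unconditional expectations and $d_k=\lambda_k$. In the second, compare with $\sum_m\rho_{km}\phi_{km}\otimes\phi_{km}$, which adds $O_p(n^{-1/2})$ to the perturbation. We do not claim Theorem 2 in this setting.

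Second, Gaussian errors typically satisfy the tail bound in (A2) only for each $j$ separately. The maximum over $j$ is used once, to bound the last expectation in (7) below. Under separate tail bounds, Lemma 2 gives
$$
\mathbb E\max_j\frac1n\sum_iA_iu_{ij}^4\le C+C\Big\{\frac{\log p}{n}\sup_t\mathbb E\max_ju_{ij}(t)^8\Big\}^{1/2}\le C+C\Big\{\frac{(\log p)^{1+8/a_2}}{n}\Big\}^{1/2}.
$$
The uniform bound in Theorem 1 therefore persists if $(\log p)^{1+8/a_2}=O(n)$. All the other conclusions persist without restriction.

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. and Liao, Y. (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Bai, J. and Ng, S. (2013). Principal components estimation and identification of static factors. *J. Econometrics* 176, 18–29.

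Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Barigozzi, M. (2026). Principal component analysis for high-dimensional approximate factor models in time series: assumptions, asymptotic theory, and identification. arXiv:2211.01921, version of October 2026.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1–46.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117, 138–160.

Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. *J. Mach. Learn. Res.* 18; arXiv:1603.03516.

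Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* 38, 3321–3351.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wen, S. and Lin, H. (2022). Factor-guided functional PCA for high-dimensional functional data. arXiv:2211.12012.

## Supplementary Materials A: Notations

We use two Hilbert spaces: $L^2[0,1]$, and $\mathbb R^p$ with $\langle x,y\rangle=p^{-1}x^\top y$. In either space, $\|\cdot\|$ is the norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $(f\otimes f)g=\langle f,g\rangle f$. By (I1), the $\beta_k$ are orthonormal.

Expectation given $\zeta$ is denoted by $\mathbb E_*$. Given $\zeta$, the subjects are independent. Put
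$$
d_{km}=\frac1n\sum_i\xi_{ikm}^2,\qquad d_k=\sum_md_{km}.
$$
By (A1) and (1), $d_{km}-\rho_{km}$ and $d_k-\lambda_k$ tend to zero in probability. By (A2) and (1), the variables $|\zeta_i|$, $|h_i(t)|$ and $\max_j|X_{ij}(t)|$ have uniformly bounded moments of each order.

## Supplementary Materials B: Proof

The first lemma is a form of the Davis–Kahan (1970) inequality; compare Bosq (2000, Lemma 4.3).

**Lemma 1.** *Let $T=\sum_{k\le q}d_k\psi_k\otimes\psi_k$, where the $\psi_k$ are orthonormal and $d_k-d_{k+1}\ge\kappa>0$, with $d_{q+1}=0$. Let $\hat T$ be positive semidefinite and of finite rank, with $\varepsilon=\|\hat T-T\|_{\rm op}\le\kappa/2$. For $k\le q$, let $(\hat d_k,\hat\psi_k)$ be its $k$th eigenpair, with $\|\hat\psi_k\|=1$ and $\langle\hat\psi_k,\psi_k\rangle\ge0$. Then*
$$
|\hat d_k-d_k|\le\varepsilon,\qquad\|\hat\psi_k-\psi_k\|\le2\sqrt2\,\varepsilon/\kappa .
$$

*Proof.* The first bound is Weyl's inequality. It shows that the eigenvalues of $\hat d_k-T$ on $\psi_k^\perp$ have modulus at least $\kappa/2$. Since $(\hat d_k-T)\hat\psi_k=(\hat T-T)\hat\psi_k$, the component of $\hat\psi_k$ in $\psi_k^\perp$ has norm at most $2\varepsilon/\kappa$. For unit vectors at an angle of at most $\pi/2$, the distance is at most $\sqrt2$ times that norm. ∎

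The second lemma is a form of Nemirovski's inequality, with its usual proof; see Dümbgen et al. (2010).

**Lemma 2.** *If $Y_1,\dots,Y_n$ are independent square-integrable vectors in $\mathbb R^N$, then*
$$
\mathbb E\max_a\Big|\frac1n\sum_i(Y_{ia}-\mathbb EY_{ia})\Big|\le\Big\{\frac{8\log(2N)}{n}\;\mathbb E\max_a\frac1n\sum_iY_{ia}^2\Big\}^{1/2}.
$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\max_a|n^{-1}\sum_i\sigma_iY_{ia}|$, where the $\sigma_i$ are independent random signs. Given the $Y_i$, each of the $2N$ variables $\pm n^{-1}\sum_i\sigma_iY_{ia}$ has moment generating function at most $e^{y^2w/2}$, where $w=n^{-2}\max_a\sum_iY_{ia}^2$. Their expected maximum is therefore at most $\inf_{y>0}\{y^{-1}\log(2N)+yw/2\}=\{2w\log(2N)\}^{1/2}$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 1.** By (I2) and (I3), $n^{-1}\sum_i\int h_ih_i^\top=\operatorname{diag}(d_k)$. Put $Z=S-\mathbb E_*S$ and $\Sigma_u=\int\mathbb Eu_iu_i^\top$. Then (S1) gives
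$$
\frac Sp=\sum_{k}d_k\,\beta_k\otimes\beta_k+\Delta,\qquad\Delta=\frac{Z+\Sigma_u}{p}.
$$
By (A3), the absolute row sums of $\Sigma_u$ are bounded, and hence so is its operator norm.

Let $z_j=(p^{-1}\sum_{j'}Z_{jj'}^2)^{1/2}$. Given $\zeta$, each entry of $Z$ is an average of $n$ independent centered terms. These terms have bounded unconditional second moments, so
$$
\mathbb Ez_j^2\le\frac Cn,\qquad\varepsilon:=\|\Delta\|_{\rm op}\le\Big(\frac1p\sum_jz_j^2\Big)^{1/2}+\frac Cp=O_p(n^{-1/2}+p^{-1}). \tag{3}
$$

Fix $k$, let $\hat d_k$ be the $k$th eigenvalue of $S/p$, and put $x=\hat\beta_k-\beta_k$. We work on an event of probability tending to one on which all the $d_{k'}$ are bounded and Lemma 1 applies with $\kappa=c/2$. On this event $\hat d_k\ge c/4$ and $|\hat d_k-d_k|+\|x\|\le C\varepsilon$. The eigenvalue equation $(S/p)\hat\beta_k=\hat d_k\hat\beta_k$ reads
$$
\hat d_k\,x=\Delta\hat\beta_k+\sum_{k'=1}^qc_{k'}\beta_{k'},\qquad c_{k'}=d_{k'}\langle\beta_{k'},x\rangle+(d_k-\hat d_k)1_{\{k'=k\}}. \tag{4}
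$$

Take the $j$th coordinate of (4). We have $|c_{k'}|\le C\varepsilon$, and the entries of the $\beta_{k'}$ are bounded. The Cauchy–Schwarz inequality gives $p^{-1}|(Z\hat\beta_k)_j|\le z_j$. Also,
$$
p^{-1}|(\Sigma_u\hat\beta_k)_j|\le p^{-1}|(\Sigma_u\beta_k)_j|+p^{-1}|\Sigma_ux|\le Cp^{-1}+Cp^{-1/2}\|x\|. \tag{5}
$$
Hence, simultaneously for all $j$,
$$
|\hat b_j-b_j|\le C(z_j+\varepsilon+p^{-1}). \tag{6}
$$
Together with (3), this proves the pointwise bound.

For the uniform bound, apply Lemma 2 conditionally on $\zeta$ to the $p^2$ variables $A_i(X_{ij}X_{ij'})$, whose squares are at most $A_i(X_{ij}^4+X_{ij'}^4)/2$. This yields
$$
\mathbb E\max_jz_j\le\mathbb E\max_{j,j'}|Z_{jj'}|\le C\Big\{\frac{\log p}{n}\;\mathbb E\max_j\frac1n\sum_iA_iX_{ij}^4\Big\}^{1/2}. \tag{7}
$$
The last expectation is bounded by (A2) and (1). Inserting (7) in (6) completes the proof. ∎

**Proof of Theorem 2.** Now $\varepsilon=O_p(n^{-1/2})$ and $p^{-1}=o(n^{-1/2})$. We identify the leading term in (4).

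Put $\bar u_i=p^{-1}B^\top u_i$, so that $p^{-1}B^\top X_i=h_i+\bar u_i$ and $\mathbb E|\bar u_i(t)|^4\le Cp^{-2}$. The $j$th column of $p^{-1}B^\top Z$ equals $L_j+R_j$, where
$$
L_j=\frac1n\sum_iA_i(h_iu_{ij}),\qquad R_j=\frac1n\sum_i(1-\mathbb E_*)A_i\big(h_ih_i^\top b_j+\bar u_iX_{ij}\big).
$$
Given $\zeta$, the term $A_i(h_ih_i^\top b_j)$ is an average of $n_i$ independent variables. Moreover, $\mathbb E|\bar u_i(t)X_{ij}(t)|^2\le C/p$. Thus $\mathbb E|R_j|^2\le C(\nu_n+p^{-1})/n$ uniformly in $j$. It follows that
$$
p^{-2}B^\top ZB=\frac1n\sum_iA_i(h_i\bar u_i^\top)+\frac1p\sum_jR_jb_j^\top=o_p(n^{-1/2}),
$$
because the first term is conditionally centered and has second moment $O\{(np)^{-1}\}$. Therefore, for every $k'$,
$$
\langle\beta_{k'},\Delta\hat\beta_k\rangle=(p^{-2}B^\top ZB)_{k'k}+O(p^{-1}+\varepsilon\|x\|)=o_p(n^{-1/2}).
$$

Take inner products of (4) with the $\beta_{k'}$, and note that $\langle\beta_k,x\rangle=-\|x\|^2/2$. This gives
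$$
c_{k'}=\frac{d_{k'}\langle\beta_{k'},\Delta\hat\beta_k\rangle}{\hat d_k-d_{k'}}\quad(k'\ne k),\qquad c_k=-\tfrac12\hat d_k\|x\|^2-\langle\beta_k,\Delta\hat\beta_k\rangle .
$$
So every $c_{k'}$ is $o_p(n^{-1/2})$. By (5) and the bound $p^{-1}|(Zx)_j|\le z_j\|x\|$, we also have $(\Delta\hat\beta_k)_j=p^{-1}(Z\beta_k)_j+o_p(n^{-1/2})$. Since $Z$ is symmetric, (4) becomes
$$
\operatorname{diag}(\hat d_k)\,\sqrt n\,(\hat b_j-b_j)=\sqrt n\,L_j+o_p(1).
$$

Given $\zeta$, the vectors $V_i=A_i(h_iu_{ij})$ are independent and centered. They satisfy $\mathbb E_*|V_i|^4\le C|\zeta_i|^4$ and
$$
\mathbb E_*V_iV_i^\top=\iint h_i(s)h_i(t)^\top\gamma_j(s,t)\,ds\,dt+O(|\zeta_i|^2/n_i).
$$
By (A1) and $\nu_n\to0$, the average of these matrices tends to $\Psi_j$ in probability. Also, $n^{-2}\sum_i\mathbb E_*|V_i|^4\to0$ in probability. Apply Lyapunov's theorem conditionally, along almost surely convergent subsequences, and then use bounded convergence. This gives $\sqrt nL_j\xrightarrow{d}N(0,\Psi_j)$. Since $\hat d_k\to\lambda_k$ in probability, the theorem follows. ∎

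**Proof of Theorems 3 and 4.** Fix $k$. We work on the event used for Theorem 1, intersected with the event in (S3). Put $\bar\omega_i=(A_i\omega_i^2)^{1/2}$, so that $\mathbb E\bar\omega_i^\delta\le C$ by Jensen's inequality.

We first compare $g_{ik}$ with $h_{ik}$. We have
$$
\hat h_{ik}(t)-h_{ik}(t)=\langle\beta_k,u_i(t)\rangle+\langle x,X_i(t)\rangle .
$$
Here $|\langle\beta_k,u_i(t)\rangle|\le p^{-1/2}\omega_i(t)$ and $\|x\|\le\min(2,C\varepsilon)$. Moreover,
$$
\|X_i(t)\|\le|h_i(t)|+1+\|u_i(t)\|^2\le C(1+|\zeta_i|)+p^{-1/2}\omega_i(t).
$$
Hence $|\hat h_{ik}-h_{ik}|\le C\{\varepsilon(1+|\zeta_i|)+p^{-1/2}\omega_i\}$ pointwise.

We use the Jackson theorem for splines (de Boor, 2001, Chapter XII): if the $r_0$th derivative of a function is $\alpha$-Hölder with constant $H$, then some spline of degree at least $r_0$ lies within uniform distance $CH(\text{mesh})^{r}$ of it. So there is $f\in\mathcal S$ with $\sup_t|f-h_{ik}|\le C\tau^{-r}|\zeta_i|$. Least squares fitting is an orthogonal projection for the empirical norm, and it fixes $f$. By (S3),
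$$
\|g_{ik}-f\|^2\le CA_i(g_{ik}-f)^2\le CA_i(\hat h_{ik}-f)^2 .
$$
Combining these bounds gives, simultaneously for all $i$,
$$
\|g_{ik}-h_{ik}\|\le Ce_i,\qquad e_i=(\varepsilon+\tau^{-r})(1+|\zeta_i|)+p^{-1/2}\bar\omega_i . \tag{8}
$$

By (I2), $n^{-1}\sum_ih_{ik}\otimes h_{ik}=\sum_md_{km}\phi_{km}\otimes\phi_{km}$. By (8), the distance in operator norm from this operator to $n^{-1}\sum_ig_{ik}\otimes g_{ik}$ is at most
$$
\frac Cn\sum_ie_i(|\zeta_i|+e_i)=O_p(\eta_n).
$$
Lemma 1 and (S2) now give $\max_m\|\hat\phi_{km}-\phi_{km}\|=O_p(\eta_n)$. Since $K$ is bounded, this is Theorem 4.

Finally,
$$
\hat\xi_{ikm}-\xi_{ikm}=\langle g_{ik}-h_{ik},\hat\phi_{km}\rangle+\langle h_{ik},\hat\phi_{km}-\phi_{km}\rangle .
$$
Therefore
$$
|\hat\zeta_i-\zeta_i|\le O_p(\eta_n)(1+|\zeta_i|)+Cp^{-1/2}\bar\omega_i,
$$
where the $O_p$ factor does not depend on $i$. This proves the first claim of Theorem 3. The second follows from the union bounds $\max_i|\zeta_i|=O_p\{(\log n)^{1/a_1}\}$ and $\max_i\bar\omega_i=O_p(n^{1/\delta})$. ∎

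**Proof of Proposition 1.** The first part follows the argument of Cohen, Davenport and Leviatan (2013). We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): a sum of independent positive semidefinite $\tau\times\tau$ matrices, each of norm at most $R$, whose expectation is $\mu I$, has smallest eigenvalue at most $\mu/2$ with probability at most $\tau e^{-\mu/(8R)}$.

The matrices $\tau M(t_{il})M(t_{il})^\top$ have mean $I$. Their norm is at most $\sup_{f\in\mathcal S\setminus\{0\}}\sup_tf(t)^2/\|f\|^2\le C\tau$, because $f$ is a polynomial of fixed degree on intervals of length of order $1/\tau$. Hence $\|f\|^2\le2A_if^2$ for all $i$ and $f$, except with probability at most $n\tau\exp\{-\min_in_i/(C\tau)\}$. This tends to zero if $C_0$ is large.

For the second part, take $c_0$ small. Each subject then misses the first knot interval with probability at least $(1-C/\tau)^{n_i}\ge n^{-1/2}$, independently of the others. So some subject misses it with probability tending to one. The first B-spline is supported on that interval, so the Gram matrix of this subject is singular. ∎

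**Proof of Proposition 2.** Take $q=K=1$, $B=(1,\dots,1)^\top$, $\phi_{11}=1$, $n_i=n$ and $p=\lceil n\log n\rceil$. Let the scores $\xi_i$ be independent random signs. Independently, let $Y_i$ equal $\pm n^{1/\delta}$ with probability $1/(2n)$ each, and zero otherwise. Given $Y_i$, let $u_{i1},\dots,u_{ip}$ be independent signs with mean $p^{-1/2}Y_i$, constant in $t$.

Then $u_{ij}^2=1$ and $\sum_{j'}|\mathbb Eu_{ij}u_{ij'}|\le1+\mathbb EY_i^2\le2$. Write $p^{-1/2}\sum_ju_{ij}=Y_i+N_i$. We have $\mathbb E|Y_i|^\delta=1$, and $N_i$ has bounded conditional moments of each order. This verifies (A3). Condition (A4) holds because $P(Y_i\neq0)$ and $\mathbb EY_i^2$ tend to zero. Proposition 1 gives (S3), and the other conditions are immediate.

All the curves are constant in $t$. So, with probability tending to one, $\hat\phi_{11}=1$ and
$$
\hat\xi_i-\xi_i=p^{-1/2}(Y_i+N_i)+\langle x,X_i\rangle,\qquad\max_i|\langle x,X_i\rangle|\le2\|x\|=O_p(n^{-1/2}).
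$$
With probability tending to $1-e^{-1}$, some $Y_i$ is nonzero. At the first such index $N_i=O_p(1)$. Therefore
$$
\liminf_{n\to\infty} P\Big(\max_i|\hat\xi_i-\xi_i|\ge\tfrac12n^{1/\delta}p^{-1/2}\Big)\ge1-e^{-1}.
$$
When $v<1/\delta$ and $rv>1/2-1/\delta$, each of the three terms in (2) is $o(n^{1/\delta}p^{-1/2})$. Hence (2) fails. ∎
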